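\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\poly}{\mathrm{poly}}

\title{Nearly Tight Bounds for Weak Pseudorandom Functions with Public Negations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chen, Guo, Li, Lin and Sun distinguish circuits with $\log k$ negations from random functions in time $\exp(\tilde O(n^{1/3}k^{2/3}))$, and ask how far this can be improved. We give a nearly tight answer when the negations are \emph{public}, meaning that the negated functions do not depend on the key. For $k=o(n/\log n)$, we show that $k^{O(k)}\poly(n)$ random samples suffice, while $2^{\Omega(k)}$ can be necessary. The distinguisher is non-uniform, and its size is $k^{O(k)}\poly(n)$ times that of the circuits. Hence a polynomial-size weak pseudorandom function with public negations needs $\log\log n-\log\log\log n$ of them. If exponentially secure weak pseudorandom functions exist, $\log\log n+\omega(1)$ are enough. The sample bound fails for key-dependent negations, even if there is only one.

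The proof is topological. Building on Gromov's proof of the waist inequality, we show that every coloring of $\{0,1\}^n$ with at most $K$ colors on each chain has a color class of density $(K\log n)^{-O(K)}$.
\end{abstract}

\maketitle

\section{Introduction}

How many NOT gates does a cryptographic primitive need? We study this question for weak pseudorandom functions, where the known lower bounds leave a wide gap.

\medskip\noindent\textbf{Weak PRFs with few negations.}
A pseudorandom function (PRF) must look random on inputs chosen by the adversary. A \emph{weak} PRF must do so only on uniformly random inputs. Guo, Malkin, Oliveira and Rosen~\cite{GMOR} proved that a PRF on $n$ bits needs $\log n-O(1)$ negations. They also noted that a weak PRF needs at least one, because monotone functions are weakly learnable~\cite{BBL}.

For circuits with $\log k$ negations, Blais et al.~\cite{BCOST} gave a learner with running time $n^{O(k\sqrt n)}$. Chen, Guo, Li, Lin and Sun~\cite{CGLLS} obtained a weak learner with running time $\exp(O(k\sqrt{n\log n}))$ and a distinguisher with running time $\exp(O(n^{1/3}(k\log n)^{2/3}))$. They asked whether one negation can be distinguished in polynomial time. Their distinguisher shows that security $2^\lambda$ requires about $\frac32\log\lambda-\frac12\log n$ negations, which says nothing when $\lambda\le n^{1/3}$.

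\medskip\noindent\textbf{Public negations.}
The standard way to save negations is due to Markov~\cite{Mar} and Fischer~\cite{Fis}. A fixed circuit with few NOT gates processes the input, and a monotone circuit does the rest. When this method is applied to a keyed function, only the monotone part depends on the key. We say that such negations are \emph{public}.

Inverting $O(\lambda)$ input bits and ignoring the others gives security $2^\lambda$ with $\log\lambda+O(1)$ public negations. This uses neither the length of the input nor the freedom to fail on a small fraction of inputs. The bound of~\cite{CGLLS} leaves room for a better preprocessing circuit, which reads $\lambda^3$ bits and has only constantly many negations.
\begin{quote}\emph{Can a long random input reduce the number of public negations in a weak PRF?}\end{quote}
We show that it can save at most $\log\log\lambda+O(1)$ of the $\log\lambda$ negations, as long as $2^\lambda$ exceeds a fixed polynomial in the input length and the circuit size.

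\subsection{Our Results}
Throughout, $\{F_s\}$ is a family of functions $\{0,1\}^n\to\{0,1\}$, with $n\geq 4$ and an arbitrary distribution on the keys $s$. A \emph{sample} of $f$ is a pair $(x,f(x))$ with $x$ uniform.

\begin{definition}[Weak PRFs]
The \emph{advantage} of a test is the absolute difference between its acceptance probabilities on samples of $F_s$, for a random key, and on samples of a uniformly random function. The family is \emph{$(T,\epsilon)$-secure} if every circuit of size at most $T$ has advantage at most $\epsilon$.
\end{definition}

\begin{definition}[Public negations]
The family has \emph{size $S$ and $t$ negations} if each $F_s$ is computed by a circuit with at most $S$ AND, OR and NOT gates, of which $t$ are NOT gates. List these in topological order, and let $\nu_{s,i}(x)$ be the input of the $i$th one. The negations \emph{see $\ell$ key bits} if at most $2^\ell$ different tuples of functions $(\nu_{s,1},\dots,\nu_{s,t})$ occur as $s$ varies. They are \emph{public} if $\ell=0$.
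\end{definition}

Public negations may be nested and may depend on all $n$ input bits. The rest of the circuit may depend on the key in any way. Our main result is the following distinguisher.

\begin{theorem}\label{thm:dist}
There is a constant $C$ with the following property. Let $\{F_s\}$ have size $S$ and $\log k\ge1$ negations that see $\ell$ key bits, and put $Q=(\ell+1)k^{Ck}n^C$. If $Q\le 2^n$, then some circuit of size at most $2^\ell SQ$ has advantage greater than $1/3$ using at most $Q$ samples.
\end{theorem}

For public negations, this replaces the exponent $n^{1/3}(k\log n)^{2/3}$ of~\cite{CGLLS} by $k\log k+\log n$. The sample bound holds for circuits of any size. Unlike the distinguisher of~\cite{CGLLS}, ours depends on the family, and its running time includes the factor $S$. The same approach gives a weak learner.

\begin{theorem}\label{thm:learn}
Let $\{F_s\}$ and $Q$ be as in Theorem~\ref{thm:dist}. There is a non-uniform learner of size at most $2^\ell SQ$ that, for every $s$, uses at most $Q$ samples of $F_s$ and with probability at least $0.9$ outputs a hypothesis of error at most $\frac12-k^{-Ck}n^{-2}$ under the uniform distribution.
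\end{theorem}

Theorem~\ref{thm:dist} yields the lower bound announced above.

\begin{theorem}\label{thm:lower}
There is a constant $C'$ with the following property. If a family of size $S$ with $t$ public negations is $(2^\lambda,1/3)$-secure, where $C'\log(nS)\le\lambda\le n$, then
\[t\ge\log\lambda-\log\log\lambda-C'.\]
Moreover, if a polynomial-size family with $t$ public negations is secure against all polynomial-size circuits, then $t\ge\log\log n-\log\log\log n$ for all large $n$.
\end{theorem}

Simple examples, built with standard techniques, show the limits of these statements.

\begin{proposition}\label{prop:examples}\leavevmode
\begin{enumerate}
\item[(a)] For every power of two $2\le k\le n+1$, there is a family with $\log k$ public negations against which $2^{k/2-1}$ samples give advantage at most $1/4$.
\item[(b)] Suppose that, for some $c>0$ and all large $m$, there is a $(2^{cm},2^{-cm})$-secure family of size $\poly(m)$ on $m$ bits. Then for all large $\lambda\le cn$ there is a $(2^\lambda,2^{-\lambda})$-secure family on $n$ bits with size $\poly(\lambda)$ and $\log\lambda+O(1)$ public negations.
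\item[(c)] For all large $\ell\le 2^{n^{1/3}}$, there is a family with one negation, which sees $\ell$ key bits, against which advantage $1/3$ requires $\ell^{\Omega(1)}$ samples.
\end{enumerate}
\end{proposition}

By (a), the exponent $k\log k$ is optimal up to the factor $\log k$. Under the assumption in (b), the number of public negations needed for a polynomial-size weak PRF is $(1+o(1))\log\log n$. By (c), the dependence of $Q$ on $\ell$ cannot be removed.

All three theorems rest on a statement about the Boolean lattice. Let $\mu$ be the uniform measure on $\{0,1\}^n$.

\begin{theorem}\label{thm:color}
Color $\{0,1\}^n$ with any number of colors, so that every chain contains at most $K$ colors. Then some color class has measure at least $L^{-77K}$, where $L=\max\{500,\,2K,\,\lceil\log n\rceil\}$.
\end{theorem}

Coloring each point by its first $K-1$ bits shows that no bound above $2^{1-K}$ is possible for $K\le n+1$. The closest earlier results that we know concern very short chains. They are the bound of Ahlswede and Zhang~\cite{AZ} on mutually incomparable families, and Gladkov's strong Harris--Kleitman inequality~\cite{Gla}, which handles a bottom class, a top class and incomparable classes in between. Patk\'os~\cite{Pat} studies colorings without rainbow chains when the number of colors is fixed.

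\medskip\noindent\textbf{Our Techniques.}
Public negations cut the cube into $k$ fixed layers, and every $F_s$ is monotone on each layer. If $F_s$ changes value on many edges inside the layers, then it correlates with a simple fixed function. Otherwise it is constant along chains within a layer, outside a small exceptional set. Given many functions of the second kind, we color each point by its layer and by their values. Theorem~\ref{thm:color} gives a large set on which all of them are constant, so two of them are correlated. Thus a short list of hypotheses covers the whole family.

To prove Theorem~\ref{thm:color}, we build a continuous family of probability distributions, each supported on a chain. The color distribution of each member is determined by $2K-1$ real numbers. Gromov's form of the Borsuk--Ulam theorem~\cite{Gro} lets us keep these numbers constant while the parameters of the family remain Gaussian in all but $2K-1$ directions. We implement this with a discrete version of Eldan's stochastic localization~\cite{Eld}. Klartag~\cite{Kla} used stochastic localization in a related way for holomorphic maps.

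The difficulty is that the missing directions could steer every chain into a very thin set, such as a single slice. We therefore generate the Gaussian one scale at a time, record the missing directions at each scale, and restore them at the end with coefficients from a coarse grid. Only $\poly(K,\log n)$ coefficients are needed, which is why the base of the exponential is logarithmic in $n$. Splitting each direction into its positive and negative parts allows the rounding to be done along a chain.

\medskip\noindent\textbf{Paper Organization.}
Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:color} proves Theorem~\ref{thm:color}. Section~\ref{sec:alg} derives the distinguisher, the learner and the lower bound. The examples are in Section~\ref{sec:examples}.

\section{Preliminaries}\label{sec:prelim}
We write $\log$ for the binary logarithm, $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\one$ for an all-ones vector. The cube is ordered coordinatewise, and $x^{\oplus i}$ is $x$ with bit $i$ flipped. The correlation of two Boolean functions is $\langle f,h\rangle=\E_x(-1)^{f(x)+h(x)}$.

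\subsection{Layers and Inner Influence}
\begin{definition}
Let $\rho:\{0,1\}^n\to\{0,\dots,k-1\}$ be nondecreasing. A Boolean function $f$ is \emph{$\rho$-monotone} if $f(x)\le f(y)$ whenever $x\le y$ and $\rho(x)=\rho(y)$. Its \emph{inner influence} is
\[\I_\rho[f]=\sum_{i=1}^n\Pr_x\big[\rho(x)=\rho(x^{\oplus i})\text{ and }f(x)\ne f(x^{\oplus i})\big].\]
\end{definition}

The next observation is the usual argument behind Markov's theorem~\cite{Mar}.

\begin{lemma}\label{lem:layers}
Suppose the NOT gates of a circuit for $f$ have inputs $\nu_1,\dots,\nu_t$, in topological order. Then $\rho=\sum_i2^{t-i}\nu_i$ is nondecreasing and $f$ is $\rho$-monotone.
\end{lemma}
\begin{proof}
Let $x\le y$. Each $\nu_i$ is a monotone function of the input and of the earlier NOT outputs. So at the first $i$ with $\nu_i(x)\ne\nu_i(y)$ we have $\nu_i(x)<\nu_i(y)$, which gives $\rho(x)<\rho(y)$. If there is no such $i$, then $\rho(x)=\rho(y)$ and all NOT outputs agree, so $f(x)\le f(y)$.
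\end{proof}

\begin{theorem}[Goldreich et al.~\cite{GGLRS}]\label{thm:edge}
If $g:\{0,1\}^n\to\{0,1\}$ decreases along at most $\epsilon2^{n-1}$ edges, then $g$ agrees with a monotone function outside a set of measure at most $\epsilon$.
\end{theorem}

\begin{lemma}\label{lem:removal}
For every $\rho$-monotone $f$ there is a set $Z_f$ with $\mu(Z_f)\le\I_\rho[f]$ such that $f(x)=f(y)$ for all comparable $x,y\notin Z_f$ with $\rho(x)=\rho(y)$.
\end{lemma}
\begin{proof}
Let $g_j$ equal $0$ where $\rho<j$, equal $1-f$ where $\rho=j$, and equal $1$ where $\rho>j$. It decreases exactly along the edges inside $\rho^{-1}(j)$ on which $f$ changes. Over all $j$ there are $\I_\rho[f]2^{n-1}$ such edges. Let $Z_f$ be the union of the sets that Theorem~\ref{thm:edge} gives for the $g_j$. If $x\le y$ lie in $\rho^{-1}(j)\setminus Z_f$, then $g_j(x)\le g_j(y)$, so $f(x)\ge f(y)$. The reverse inequality holds because $f$ is $\rho$-monotone.
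\end{proof}

\subsection{A Borsuk--Ulam Theorem on Trees}
The following lemma is the topological step in Gromov's proof of the waist inequality~\cite{Gro,Mem}. We include the proof, since we use it in an abstract form.

\begin{lemma}\label{lem:tree}
Let $g:(\Sph^d)^m\to\R^d$ be continuous. The edges of the complete binary tree of depth $m$ can be labeled by points of $\Sph^d$ so that sibling edges have opposite labels, and $g$ takes the same value on the label sequences of all root-to-leaf paths.
\end{lemma}
\begin{proof}
Labelings with opposite sibling labels form a closed manifold $X\cong(\Sph^d)^{2^m-1}$. The automorphism group $\mathcal A$ of the tree has order $2^{2^m-1}$. It acts freely on $X$, because every nontrivial automorphism exchanges some pair of sibling edges.

Let $W$ be the space of assignments of vectors in $\R^d$ to the leaves with sum zero, so $\dim W=\dim X$. Evaluating $g$ on every path and subtracting the mean gives an equivariant map $X\to W$. This is a section of the vector bundle $(X\times W)/\mathcal A\to X/\mathcal A$, and we need it to vanish somewhere. By invariance of the mod $2$ Euler number, it suffices to exhibit one section with a single zero that is transversal.

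Take $g_0(v_1,\dots,v_m)=\sum_ip(v_i)$, where $p:\Sph^d\to\R^d$ drops the last coordinate. The resulting map applies $p$ to the label of each left edge and then applies a linear map into $W$. This linear map is an isomorphism, since the vector on a left edge is half the difference between the leaf averages below that edge and below its sibling. So the zeros are the $2^{2^m-1}$ labelings by poles, and they form one orbit. They are transversal because $p$ is a local diffeomorphism at the poles.
\end{proof}

\subsection{Basic Inequalities}
Let $G$ be a standard Gaussian vector. If $0\preceq\Sigma\preceq I$ has rank at most $d$ and $0<r\le1$, then
\begin{equation}\label{eq:ball}
\Pr\big[|\Sigma^{1/2}G|\le r\big]\ge\big(r/(2\sqrt d)\big)^d.
\end{equation}
Indeed, it suffices that $d$ independent standard normal variables lie in $[-r/\sqrt d,r/\sqrt d]$. For a matrix $B\neq0$, the singular value decomposition and Jensen's inequality give $\E\exp(|BG|^2/(4\|B\|_F^2))\le\sqrt2$. Hence
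\begin{equation}\label{eq:tail}
\Pr\big[|BG|>2u\|B\|_F\big]\le 2e^{-u^2}\qquad(u>0).
\end{equation}
We also need a standard consequence of the Cameron--Martin formula.

\begin{lemma}\label{lem:shift}
Let $\cF_0\subseteq\dots\subseteq\cF_J$ be $\sigma$-fields. Let $G_j$ be an $\cF_j$-measurable standard Gaussian vector independent of $\cF_{j-1}$, and let $b_j$ be an $\cF_{j-1}$-measurable vector with $|b_j|^2\le1/J$. For every Borel set $E$,
\[\Pr\big[(G_j+b_j)_{j\le J}\in E\big]^2\le e\cdot\Pr\big[(G_j)_{j\le J}\in E\big].\]
\end{lemma}
\begin{proof}
Put $\Lambda=\prod_j\exp(-b_j^\top G_j-|b_j|^2/2)$. Under the probability measure with density $\Lambda$, the vectors $G_j+b_j$ are independent standard Gaussians. The $j$th factor of $\Lambda^{-1}$ has conditional mean $e^{|b_j|^2}$, so $\E\Lambda^{-1}\le e$. Now apply $\Pr[A]^2\le\E[\Lambda1_A]\,\E[\Lambda^{-1}]$ to the event $A$ on the left.
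\end{proof}

\section{Colorings with Few Colors on Every Chain}\label{sec:color}
A \emph{needle} in $\R^N$ is a pair $(a,\Sigma)$ with $a\in\R^N$ and $0\preceq\Sigma\preceq I$. It represents the Gaussian measure $\cN(a,\Sigma)$. We derive Theorem~\ref{thm:color} from a decomposition of Gaussian space into needles that works over several rounds.

\begin{proposition}\label{prop:needles}
Let $N_1,\dots,N_m>d$. Let $g$ be a bounded continuous $\R^d$-valued function of $m$ needles, the $j$th of which is in $\R^{N_j}$. There are random needles $(a_1,\Sigma_1),\dots,(a_m,\Sigma_m)$ such that, almost surely:
\begin{enumerate}
\item[(i)] $g$ takes one fixed value on them;
\item[(ii)] every $\Sigma_j$ has rank at most $d$;
\item[(iii)] for every $j$, conditioned on the first $j-1$ needles, the average of the measure $\cN(a_j,\Sigma_j)$ is $\cN(0,I)$.
\end{enumerate}
\end{proposition}

We defer its proof to the end of the section.

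\begin{proof}[Proof of Theorem~\ref{thm:color}]
Let $\chi$ be the coloring and put $d=2K-1<L$. If $n\le d$, every nonempty class has measure at least $2^{-d}$, so assume $n>d$. Extend $\chi$ to $\R^n$ by giving $y$ the color of $(1_{y_1>0},\dots,1_{y_n>0})$. Set
\[J=L^2,\qquad M=L^{12},\qquad\eta=L^{-9},\qquad\beta=L^{-38K}.\]

\smallskip\noindent\textbf{Step 1: a continuous family of chains.}
Consider $2J+1$ needles, in the order
\[(a_1,\Sigma_1),(\Gamma_1,\Delta_1),\ \dots,\ (a_J,\Sigma_J),(\Gamma_J,\Delta_J),\ (\zeta,\Xi),\]
where $a_j\in\R^n$, $\Gamma_j\in\R^{n\times M}$ and $\zeta\in(\R^M)^J$. Let $P$ denote the first $2J$ of them. Put
\[V_j=\Sigma_j^{1/2}\Gamma_j/\sqrt M,\]
and write $V_j=V_j^+-V_j^-$ for the entrywise positive and negative parts. For $\xi=(\xi_1,\dots,\xi_J)\in(\R^M)^J$ and $\theta\in[0,1]$, define
\begin{align*}
R_j&=\eta V_j^+\lfloor\theta\one+\xi_j/\eta\rfloor+\eta V_j^-\lfloor\theta\one-\xi_j/\eta\rfloor,\\
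Y&=\sum_{j=1}^J2^{-j}(a_j+R_j)+2^{-J}\theta\one,
\end{align*}
with floors taken entrywise. Each entry of $\pm\xi_j$ is rounded with error at most $\eta$. Applying the Cauchy--Schwarz inequality to each row of $V_j$ gives
\begin{equation}\label{eq:round}
|R_j-V_j\xi_j|\le\eta\sqrt M\,\|V_j\|_F.
\end{equation}

Let $\pi_{P,\xi}$ be the distribution of $\chi(Y)$ for uniform $\theta$. It has three properties.
\begin{enumerate}
\item[(A)] \emph{It is supported on at most $K$ colors.} Every coordinate of $Y$ is strictly increasing in $\theta$, so the sign patterns of $Y$ form a chain.
\item[(B)] \emph{It is continuous in $(P,\xi)$.} Fix $(P,\xi)$. For all but finitely many $\theta$, no floor has an integer argument and no coordinate of $Y$ is zero. For such $\theta$, the color $\chi(Y)$ is constant near $(P,\xi)$. Continuity follows by dominated convergence.
\item[(C)] \emph{For every color $c$, $|\pi_{P,\xi}(c)-\pi_{P,\xi'}(c)|\le2L^{16}|\xi-\xi'|$.} For real $u,u'$ we have $\Pr_\theta[\lfloor\theta+u\rfloor\ne\lfloor\theta+u'\rfloor]\le|u-u'|$. So replacing $\xi$ by $\xi'$ changes $Y$ with probability at most $2\|\xi-\xi'\|_1/\eta\le2\sqrt{JM}\,|\xi-\xi'|/\eta$.
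\end{enumerate}

\smallskip\noindent\textbf{Step 2: choosing the color.}
Identify the colors with distinct numbers in $[0,1]$, and let $g$ list the first $d$ moments of $\pi_{P,\zeta}$. By (B), Proposition~\ref{prop:needles} applies to $g$. From now on the needles are the random ones that it provides.

Two distributions with at most $K$ atoms each and the same first $2K-1$ moments are equal, since a Vandermonde matrix on at most $2K$ distinct nodes is invertible. By (A) and (i), $\pi_{P,\zeta}$ is therefore almost surely one fixed distribution. Fix a color $c$ to which it gives mass at least $1/K$.

By (C), we have $\pi_{P,\xi}(c)\ge1/(2K)$ whenever $|\xi-\zeta|\le L^{-18}$. Let $G$ be an independent standard Gaussian. Using (iii) for the last needle, and then (ii) and~\eqref{eq:ball}, we obtain almost surely
\begin{equation}\label{eq:beta}
\E_{\xi\sim\cN(0,I)}\,\pi_{P,\xi}(c)
=\E\big[\pi_{P,\,\zeta+\Xi^{1/2}G}(c)\,\big|\,P\big]
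\ge\frac1{2K}\Big(\frac{L^{-18}}{2\sqrt d}\Big)^d\ge L^{-19d-1}\ge\beta.
\end{equation}
We now discard the last needle. Let $\xi$ be standard Gaussian and $\theta$ uniform, with $P,\xi,\theta$ independent. Then~\eqref{eq:beta} says that $\Pr[\chi(Y)=c\mid P]\ge\beta$. It remains to compare $Y$ with a Gaussian vector.

\smallskip\noindent\textbf{Step 3: $V_j$ nearly factors $\Sigma_j$.}
Among the $n\times M$ matrices $W$ with $WW^\top=\Sigma_j$, let $W_j$ be one nearest to $V_j$ in Frobenius norm, chosen as a measurable function of $(\Sigma_j,\Gamma_j)$. We claim that
\begin{equation}\label{eq:frame}
\E\|V_j-W_j\|_F^2\le2L^2/M.
\end{equation}
Condition on the needles that precede $(\Gamma_j,\Delta_j)$, and draw $\Gamma'$ from $\cN(\Gamma_j,\Delta_j)$. By (iii) it is a standard Gaussian matrix, and by (ii) we have $\E\|\Gamma'-\Gamma_j\|_F^2\le d$. Let $U$ be an $n\times d$ matrix with orthonormal columns whose span contains the range of $\Sigma_j$. The matrix $H=U^\top\Gamma'/\sqrt M$ has independent $\cN(0,1/M)$ entries, so $\E\|HH^\top-I\|_F^2=d(d+1)/M$.

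Let $O$ be obtained from $H$ by replacing every singular value by $1$. Then $OO^\top=I$, and $\|H-O\|_F\le\|HH^\top-I\|_F$ because $|u-1|\le|u^2-1|$ for $u\ge0$. The matrix $W=\Sigma_j^{1/2}UO$ satisfies $WW^\top=\Sigma_j$ and
\[V_j-W=\Sigma_j^{1/2}(\Gamma_j-\Gamma')/\sqrt M+\Sigma_j^{1/2}U(H-O).\]
Hence $\E\|V_j-W\|_F^2\le2d(d+2)/M$, which proves~\eqref{eq:frame}.

Call $P$ \emph{good} if $\|V_j-W_j\|_F\le L^{-3}$ for all $j$. By Markov's inequality, $P$ is good with probability at least $1-2JL^8/M\ge1/2$.

\smallskip\noindent\textbf{Step 4: absorbing the errors.}
Define
\[G_j=a_j+W_j\xi_j,\qquad r_j=R_j-W_j\xi_j,\qquad\text{so that}\quad Y=\sum_{j=1}^J2^{-j}(G_j+r_j)+2^{-J}\theta\one.\]
Let $\cF_j$ be generated by $\theta$, the first $2j$ needles and $\xi_1,\dots,\xi_j$. Both $G_j$ and $r_j$ are $\cF_j$-measurable. Given $\cF_{j-1}$ and the first $2j$ needles, $G_j$ has law $\cN(a_j,\Sigma_j)$. Since $\theta$ and $\xi$ are independent of $P$, property (iii) shows that $G_j$ is a standard Gaussian independent of $\cF_{j-1}$.

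Fix a good $P$. Then $\|V_j\|_F\le\sqrt d+L^{-3}\le L$. By~\eqref{eq:round} and~\eqref{eq:tail}, except with probability $2Je^{-L^2}\le\beta/2$, every $j$ satisfies
\[|r_j|\le|R_j-V_j\xi_j|+|(V_j-W_j)\xi_j|\le L^{-2}+2L^{-2}\le\frac1{2L}.\]
Together with~\eqref{eq:beta}, this gives
\begin{equation}\label{eq:event}
\Pr\Big[\chi(Y)=c\text{ and }|r_j|\le\frac1{2L}\text{ for all }j\Big]\ge\frac\beta4.
\end{equation}

We move each error to the next scale. Put $b_1=0$. For $j<J$, put $b_{j+1}=2r_j$ if $|r_j|\le1/(2L)$, and $b_{j+1}=0$ otherwise. Then $b_j$ is $\cF_{j-1}$-measurable and $|b_j|^2\le1/J$. Let $Y'=\sum_j2^{-j}(G_j+b_j)$. On the event in~\eqref{eq:event} we have $Y-Y'=2^{-J}(r_J+\theta\one)$, whose entries are at most $2^{1-J}$ in absolute value. On that event, $Y'$ therefore belongs to
\[E=\{y\in\R^n:\ \chi(y)=c\ \text{ or }\ \min_i|y_i|\le2^{1-J}\}.\]
The coordinates of $\sum_j2^{-j}G_j$ are independent centered normal variables of variance at least $1/4$. So this vector lies in $E$ with probability at most $\mu(c)+4n2^{-J}$, where $\mu(c)$ is the measure of the color class $c$ in the cube. Lemma~\ref{lem:shift} yields
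\[(\beta/4)^2\le e\big(\mu(c)+4n2^{-J}\big).\]
Since $L\ge500$ and $K\le L/2$, we have $\beta^2/(16e)\ge2L^{-77K}$ and $4n2^{-J}\le2^{L+2-L^2}\le L^{-77K}$. Thus $\mu(c)\ge L^{-77K}$.
\end{proof}

It remains to construct the needles.

\begin{proof}[Proof of Proposition~\ref{prop:needles}]
Fix a large integer $T$. We first describe a walk that turns a sequence of points of $\Sph^d$ into a needle in $\R^N$. Choose a finite $\frac14$-net, in operator norm, of the set of linear isometries $\R^{d+1}\to\R^N$. Start from $(a,\Sigma)=(0,I)$ and make $T^2$ steps for each isometry $A$ in the net. A step reads a new point $v\in\Sph^d$ and sets
\[u=\frac{Av}{\sqrt T},\qquad w=\frac{\Sigma u}{\sqrt{1+u^\top\Sigma u}},\qquad a\leftarrow a+w,\qquad\Sigma\leftarrow\Sigma-ww^\top.\]
By the Sherman--Morrison formula, the step adds $uu^\top$ to $\Sigma^{-1}$. Hence $0\prec\Sigma\preceq I$ and $|w|^2\le1/T$ throughout. Taking traces shows that the sum of $|w|^2$ over all steps is at most $N$.

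Let $\Pi$ be the orthogonal projection onto the span of the top $d+1$ eigenvectors of the final $\Sigma$. Some $A$ in the net satisfies $|\Pi Av|\ge3/4$ for all $v\in\Sph^d$. The $T^2$ steps for this $A$ give $\operatorname{tr}(\Pi\Sigma^{-1})\ge T/2$. So, for every input sequence,
\begin{equation}\label{eq:rank}
\text{the $(d+1)$st largest eigenvalue of the final $\Sigma$ is at most }2(d+1)/T.
\end{equation}

Run this walk for $N_1,\dots,N_m$ in turn. Then $g$ becomes a continuous function of all the points read. Apply Lemma~\ref{lem:tree} and follow a uniformly random path in the tree. This gives random needles on which $g$ has a constant value $y_T$. Replacing $v$ by $-v$ replaces $w$ by $-w$. So, given the past, each step adds $\pm w$ to $a$ with a fair sign, and its effect on $\Sigma$ is determined. In particular $\E|a_j|^2\le N_j$.

Fix $z\in\R^{N_j}$, suppose $T\ge|z|^2$, and follow the quantity
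\[\Psi_z(a,\Sigma)=\exp\big(\mathrm i\,z^\top a-z^\top\Sigma z/2\big)\]
along the $j$th walk. It starts at $e^{-|z|^2/2}$ and has modulus at most $1$. In conditional expectation, one step multiplies it by
\[\cos(z^\top w)\,e^{(z^\top w)^2/2}=1+O(|z|^4|w|^2/T).\]
Summing over the steps gives
\begin{equation}\label{eq:char}
\E\big[\Psi_z(a_j,\Sigma_j)\,\big|\,\text{first $j-1$ needles}\big]=e^{-|z|^2/2}+O(|z|^4N_j/T).
\end{equation}

Let $T\to\infty$. The laws of the needles are tight and $y_T$ is bounded, so both converge along a subsequence. The limit law satisfies (i) because $g$ is continuous, and it satisfies (ii) by~\eqref{eq:rank}. Multiply~\eqref{eq:char} by a bounded continuous function of the first $j-1$ needles, take expectations and pass to the limit. This shows that~\eqref{eq:char} holds for the limit law with no error term. Since $z\mapsto\Psi_z(a,\Sigma)$ is the characteristic function of $\cN(a,\Sigma)$, property (iii) follows.
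\end{proof}

\section{Distinguishers and Weak Learners}\label{sec:alg}
Let $\alpha=L^{-77(k+1)}$ be the bound of Theorem~\ref{thm:color} for $K=k+1$, and put $\gamma=\alpha^2/(4n)$. For every positive integer $p$ we have $(\ln n)^p\le p!\,n$. Taking $p=154(k+1)$ and using $L=O(k\ln n)$, we get
\begin{equation}\label{eq:gamma}
1/\gamma\le k^{O(k)}n^2.
\end{equation}
Theorems~\ref{thm:dist} and~\ref{thm:learn} follow from the existence of a short list of hypotheses.

\begin{proposition}\label{prop:list}
Let $\{F_s\}$ have size $S$ and $\log k$ negations that see $\ell$ key bits. There is a list $\cH$ of at most $2^\ell/\gamma$ Boolean functions, each of circuit size $O(S)$, such that every $F_s$ satisfies $|\langle F_s,h\rangle|\ge\gamma$ for some $h\in\cH$.
\end{proposition}

\begin{proof}
Split the family according to the tuple $(\nu_{s,1},\dots,\nu_{s,t})$ and treat each part separately. We may thus assume $\ell=0$. By Lemma~\ref{lem:layers}, all $F_s$ are $\rho$-monotone for the same $\rho$, which takes at most $k$ values.

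\smallskip\noindent\textbf{Large inner influence.}
For $i\in[n]$ and $b\in\{0,1\}$, let $h_{i,b}(x)=x_i$ if $\rho(x)=\rho(x^{\oplus i})$, and $h_{i,b}(x)=b$ otherwise. These $2n$ functions have size $O(S)$. Let $f$ be $\rho$-monotone, and consider $\frac12(\langle f,h_{i,0}\rangle+\langle f,h_{i,1}\rangle)$ one edge in direction $i$ at a time. An edge between different layers contributes zero, and so does an edge inside a layer on which $f$ is constant. On each remaining edge, $f(x)=x_i$ at both ends. Therefore
\[\sum_{i=1}^n\frac{\langle f,h_{i,0}\rangle+\langle f,h_{i,1}\rangle}2=\I_\rho[f].\]
If $\I_\rho[f]\ge\alpha^2/4$, then some $h_{i,b}$ has correlation at least $\gamma$ with $f$.

\smallskip\noindent\textbf{Small inner influence.}
We use a maximal nearly orthogonal set, as in the theory of statistical query dimension~\cite{BFJKMR}. Among the members of the family with $\I_\rho<\alpha^2/4$, choose a maximal set $\cH_0$ whose pairwise correlations are below $\alpha/2$ in absolute value. Every such member has absolute correlation at least $\alpha/2\ge\gamma$ with an element of $\cH_0$, possibly itself.

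Suppose $\cH_0$ contains $m=2/\alpha$ functions $f_1,\dots,f_m$. Let $Z$ be the union of the sets $Z_{f_i}$ from Lemma~\ref{lem:removal}, so $\mu(Z)\le\alpha/2$. Give all of $Z$ one special color, and give each $x\notin Z$ the color $(\rho(x),f_1(x),\dots,f_m(x))$. By that lemma, every chain contains at most $k+1$ colors. Theorem~\ref{thm:color} gives a class of measure at least $\alpha$, and this class is not $Z$. Each $f_i$ has a constant value $c_i$ on it. Hence
\[\alpha m^2\le\E_x\Big(\sum_{i=1}^m(-1)^{f_i(x)+c_i}\Big)^2<m+\frac{\alpha m^2}2=\alpha m^2,\]
a contradiction. So $|\cH_0|<2/\alpha$. The list consisting of $\cH_0$ and the $h_{i,b}$ has at most $2/\alpha+2n\le1/\gamma$ elements.
\end{proof}

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Algorithm 1} (the list $\cH$ is hard-wired).
\begin{enumerate}
\item Draw $q=\lceil128\gamma^{-2}\ln(20|\cH|)\rceil$ samples of $f$.
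\item For each $h\in\cH$, compute its empirical correlation $\hat c(h)$ with $f$. Let $h^*$ maximize $|\hat c(h)|$.
\item \emph{To distinguish:} accept if $|\hat c(h^*)|\ge\gamma/2$.
\item \emph{To learn:} output $h^*$ if $\hat c(h^*)\ge0$, and $1-h^*$ otherwise.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{proof}[Proof of Theorems~\ref{thm:dist} and~\ref{thm:learn}]
Fix $f$. By Hoeffding's inequality, all the estimates are within $\gamma/8$ of the true correlations, except with probability $2|\cH|e^{-q\gamma^2/128}\le0.1$.

\smallskip\noindent\textbf{Soundness.}
Let $f$ be uniformly random and suppose $q\le2^n$. Each $\langle f,h\rangle$ is an average of $2^n$ independent fair signs. By the same bound, all these correlations are at most $\gamma/8$ in absolute value, except with probability $0.1$. So the algorithm accepts with probability at most $0.2$.

\smallskip\noindent\textbf{Completeness.}
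Let $f=F_s$. By Proposition~\ref{prop:list}, accurate estimates give $|\hat c(h^*)|\ge7\gamma/8$. So with probability at least $0.9$, the distinguisher accepts and the learner's hypothesis has correlation at least $3\gamma/4$ with $f$. Its error is then at most $\frac12-\frac{3\gamma}8$.

\smallskip\noindent\textbf{Complexity.}
The algorithm can be implemented by a circuit of size $O(|\cH|\,q\,(S+n))$. By~\eqref{eq:gamma}, a large enough constant $C$ makes this at most $2^\ell SQ$, and also gives $q\le Q$ and $3\gamma/8\ge k^{-Ck}n^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Add an unused NOT gate if $t=0$, and put $k=\max\{2,2^t\}$. The size is now at most $2S$. For large $C'$ we have $2Sn^C\le2^{\lambda/2}$. If $Ck\log k\le\lambda/2$, then $2SQ\le2^\lambda\le2^n$, and Theorem~\ref{thm:dist} contradicts security. Hence $k\log k>\lambda/(2C)$, so $k=\Omega(\lambda/\log\lambda)$. This is the first claim.

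If $t<\log\log n-\log\log\log n$ and $n$ is large, then $k\log k\le\log n$ and $Q\le n^{2C}$. A polynomial-size family then has a polynomial-size distinguisher, which proves the second claim.
\end{proof}

\section{Examples}\label{sec:examples}
We now prove Proposition~\ref{prop:examples}.

\begin{proof}[Proof of (a) and (b)]
Fischer~\cite{Fis} gives a circuit of size $\poly(m)$ with $\lceil\log(m+1)\rceil$ NOT gates that outputs $\neg x_1,\dots,\neg x_m$. By De Morgan's laws, any circuit on $x_1,\dots,x_m$ can be rewritten as a monotone circuit in the $2m$ literals, at most doubling its size. So any family that reads only the first $m$ bits can be implemented with $\lceil\log(m+1)\rceil$ public negations.

For (a), take a uniformly random function of the first $m=k-1$ bits. Its labels are independent and uniform unless two of the $q$ sample points agree on these bits. That has probability at most $q^2/2^k\le1/4$.

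For (b), apply the assumed family to the first $m=\lceil\lambda/c\rceil$ bits. A distinguisher for the new family gives one of the same size for the old family, by fixing the unused bits of its samples to their best values.
\end{proof}

Part (c) adapts Talagrand's random DNFs~\cite{Tal}. Random DNFs of this kind underlie the learning lower bounds in~\cite{BBL,Bla}.

\begin{proof}[Proof of (c)]
Put $w=\lfloor\frac12\log\ell\rfloor$. Ignoring extra variables, assume $n=w^3$. The key is a list of $N=\lceil0.85\cdot2^w\rceil$ terms $T_1,\dots,T_N$, each the AND of $w$ independently and uniformly chosen variables. It has at most $4^w\le\ell$ bits. A point of Hamming weight $r$ satisfies each term with probability $p_r=(r/n)^w$.

Call $r$ \emph{central} if $|r-n/2|\le w^2/20$. For central $r$ and large $w$, the number $u_r=-N\ln(1-p_r)$ lies in $[0.7,1]$. On this interval, $\psi(u)=-\ln(\frac12+e^{-u})/u$ takes values in $[0,1]$. It is increasing there, since
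\[u^2\psi'(u)=\frac{ue^{-u}}{\frac12+e^{-u}}+\ln\Big(\frac12+e^{-u}\Big)>0.29-0.15.\]
So $N_r=\lfloor N\psi(u_r)\rfloor$ is nondecreasing on central weights. Extend it as a constant on either side, and let
\[F_s(x)=\Big(\bigvee_{i\le N}T_i(x)\Big)\wedge\neg\Big(\bigvee_{i\le N_{r(x)}}T_i(x)\Big),\]
where $r(x)$ is the weight of $x$. Both brackets are monotone, so one negation suffices. At a point of central weight $r$,
\[\Pr_s[F_s(x)=1]=e^{-u_rN_r/N}-e^{-u_r}=\tfrac12+O(2^{-w}).\]

Except with probability $q^22^{-\Omega(w)}$, all $q$ sample points have central weight and no two share more than $0.3n$ ones. Fix such points, and note that they are distinct. Compare the set of points that satisfy one random term with a random set that has the same marginals but independent memberships. In both models, any two given points belong to the set together with probability at most $0.3^w$. So the set has two or more elements with probability at most $q^2\,0.3^w$, and each singleton has probability within $q\,0.3^w$ of the corresponding marginal. The two models are thus at total variation distance $O(q^2\,0.3^w)$.

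Over all $N$ terms the distance is $O(q^2\,0.6^w)$. In the second model the labels are independent, each with bias $O(2^{-w})$. Every test therefore has advantage at most $q^22^{-\Omega(w)}$, and advantage $1/3$ requires $q=\ell^{\Omega(1)}$.
\end{proof}

\section{Discussion and Open Problems}

\noindent\textbf{Removing the dependence on the family.}
Our list of hypotheses contains members of the family under attack. Is there a distinguisher with running time $k^{O(k)}\poly(n)$ that needs only oracle access to the layer function $\rho$? The proof of Theorem~\ref{thm:color} gives no efficient way to find the large color class.

\medskip\noindent\textbf{The remaining logarithm.}
Our bounds leave a gap between $2^{\Omega(k)}$ and $k^{O(k)}\poly(n)$ samples. The loss arises in~\eqref{eq:beta}, where the last needle must land in a ball of radius $1/\poly(L)$. We expect that the lower bound gives the right dependence on $k$.

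\begin{conjecture}
Every coloring of $\{0,1\}^n$ with at most $K$ colors on each chain has a color class of measure $2^{-O(K)}$, with a constant independent of $n$.
\end{conjecture}

By the argument of Section~\ref{sec:alg}, this would improve Theorem~\ref{thm:lower} to $t\ge\log\lambda-O(1)$. That would match Proposition~\ref{prop:examples}(b) up to an additive constant.

\end{document}
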